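# Instance-Optimal Best-Arm Identification for All Monotone Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR), conditional value-at-risk (CVaR), distortion risk measures and all law-invariant convex risk measures are monotone under stochastic dominance. We show that this property alone suffices for optimal fixed-confidence best-arm identification with nonparametric arms. Let $T$ be the classical lower bound, computed with log-likelihood ratios capped at $\log(1/\delta)$. Every $\delta$-correct algorithm needs $T/4$ samples in expectation. We give an algorithm that needs $O(T\log(2+T))$, with an absolute constant, for every monotone risk measure, instance, number of arms and $\delta\le 1/20$. The logarithm is necessary, already for a coherent risk measure. Suitably tuned, the algorithm attains the exact leading constant as $\delta\to0$. A moment bound on heavy-tailed arms is handled at the price of an arbitrarily small slack in that bound. For bounded arms, the algorithm runs in polynomial time with black-box access to the risk measure.

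## 1 Introduction

Banks, insurers and engineers rank uncertain losses by many criteria. Besides VaR and CVaR, these include spectral and distortion risk measures, expectiles, entropic risk and general coherent risk measures [4]. Some are discontinuous in the loss distribution, and most are nonlinear in it. All of them agree that a stochastically larger loss is at least as risky.

In best-arm identification (BAI), a learner samples sequentially from $K$ distributions and must name the least risky one, with error probability at most $\delta$. Garivier and Kaufmann [11] found the optimal sample complexity as $\delta\to0$ for means in exponential families. Agrawal, Koolen and Juneja [2], whose work is our starting point, did so for CVaR and mean-CVaR under a moment bound, and for VaR without one. Each case uses its own low-dimensional representation of the KL projection and its own continuity argument. Their guarantees are asymptotic, with lower-order terms that grow like $K^4$, and their implementation treats a non-convex step heuristically.

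Finite-sample results are available for quantiles [13]. Liang and Luo [16] use monotonicity to turn confidence bands into confidence bounds for general risk measures. Chang [7] proves asymptotic optimality for continuous risk functionals in regret minimization. For arbitrary identification problems, Degenne and Serré [9], building on Ram and Ramdas [17], express the optimal asymptotic rate as a limit over long sampling blocks. They show that it can differ from the KL formula, and attain it on dominated models. To our knowledge, no earlier result determines the sample complexity of a general risk measure on a given instance at a given $\delta$.

**Contributions:** We assume only that the risk measure is monotone. It need not be continuous or convex, and our models are not dominated.

*Key contribution:* We identify a quantity $T$ that bounds the cost of every $\delta$-correct algorithm from below, including algorithms tailored to the instance (Theorem 3.1). A single algorithm has cost $O(T\log(2+T))$ (Theorem 4.1). No algorithm achieves a ratio $o(\log T)$ against tailored ones (Theorem 3.2). Thus the worst-case price of not knowing the instance is exactly logarithmic. For two Gaussian means it is only $\log\log T$ [10].

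**Exact constants:** We also prove a finite-sample bound whose leading constant is arbitrarily close to one. It yields a single-letter formula for the optimal asymptotic rate, which reduces to that of [2] for CVaR and mean-CVaR (Corollary 4.2).

**Heavy tails:** Under a moment bound $B$, our algorithm competes with algorithms that are correct under a slightly larger bound. For general monotone risk measures, our guarantee is false without such slack (Remark 4.1).

**Computation:** For bounded arms, all the non-convex problems in the algorithm can be solved accurately enough with polynomially many evaluations of the risk measure (Proposition 4.6).

## 2 Background

Write $\nu h=\int h\,d\nu$. Fix a closed interval $I\subseteq\mathbb R$, constants $\epsilon>0$ and $B\in(0,\infty]$, and let $f(x)=|x|^{1+\epsilon}$. The arms belong to
$$\mathcal L_B=\{\nu\in\mathcal P(I):\nu f\le B\}.$$
This covers the heavy-tailed class of [2], bounded arms and unrestricted arms.

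**Risk measures:** Write $\nu\preceq\kappa$ if the distribution functions satisfy $F_\nu\ge F_\kappa$. A *monotone risk measure* is a Borel map $\rho:\mathcal L_{2B}\to[-\infty,\infty]$ with $\rho(\nu)\le\rho(\kappa)$ whenever $\nu\preceq\kappa$. Sets defined below by an existential quantifier over distributions are analytic, so all our rules can be chosen universally measurable.

**Correctness:** Throughout, $\delta\le1/20$ and $\ell=\log(1/\delta)$. An algorithm is *$\delta$-correct on $\mathcal L_B$* if, on every instance in $\mathcal L_B^K$, the probability that it stops and recommends an arm that is not the unique minimizer of $\rho$ is at most $\delta$. Ties thus count as alternatives, as in the lower bound of [2]. The number of samples is $\tau$. In sample complexity statements, $\mu\in\mathcal L_B^K$ has unique best arm $1$.

**Capped divergence:** For finite measures $P,Q$ and $M\ge1$, let
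$$\mathrm{KL}_M(P,Q)=\sup\{Ph-Q(e^h-1):\ h\text{ bounded and Borel},\ h\le M\}.$$
It is additive over the cells of a partition. For probability measures it lies in $[0,M+1]$, and it increases to $\mathrm{KL}(P,Q)$ as $M\to\infty$.

## 3 Lower bound

Let $\Sigma_K$ be the probability simplex and $\mathrm{Alt}_B=\{(\nu,\nu')\in\mathcal L_B^2:\rho(\nu')\le\rho(\nu)\}$. Define
$$V_M^B(\mu)=\max_{w\in\Sigma_K}\ \min_{j\ne1}\ \inf_{(\nu,\nu')\in \mathrm{Alt}_B}\{w_1\mathrm{KL}_M(\mu_1,\nu)+w_j\mathrm{KL}_M(\mu_j,\nu')\}.\tag{1}$$
Replacing $\mathrm{KL}_M$ by $\mathrm{KL}$ gives the quantity $V(\mu)$ of [2]. The choice $\nu=\nu'=\mu_1$ shows that
$$V_M^B(\mu)\le (M+1)/(K-1)\le 4M/K.\tag{2}$$

**Theorem 3.1.** *Every algorithm that is $\delta$-correct on $\mathcal L_B$ satisfies*
$$\mathbb E_\mu\tau\ \ge\ \frac{(1-\delta)\ell-2}{V_\ell^B(\mu)}\ \ge\ \frac T4,\qquad\text{where } T=\frac{\ell}{V_\ell^B(\mu)}.$$

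**Understanding the lower bound:** The cap records that one observation cannot usefully supply more than $\ell$ units of evidence. For example, a Bernoulli$(p)$ law has infinite KL divergence from the point mass at $0$, yet about $1/p$ samples are needed to tell them apart.

Theorem 3.1 considers one alternative at a time. The next result shows that this can miss a full logarithm.

**Theorem 3.2.** *Let $I=[0,1]$, $B=\infty$ and $K=2$. There are a law-invariant coherent risk measure $\rho^+$ and a monotone risk measure $\rho^-$ with the following properties, where $c,C>0$ depend only on $\delta$.*

*(a) For either risk measure and every $\delta$-correct algorithm, there is a sequence of instances with $T\to\infty$ and $\mathbb E_\mu\tau\ge cT\log T$.*

*(b) For $\rho^-$, each of these instances admits another $\delta$-correct algorithm with $\mathbb E_\mu\tau\le CT$.*

A sample of size $n$ resolves about $\log n$ dyadic tail levels. The construction hides one bit at each level and makes the risk depend on whether these bits form a codeword. Both proofs are in Appendix A.

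## 4 The algorithm

The algorithm has an accuracy parameter $\eta\in(0,1/6]$ and a cap $m\in[1,\ell]$. Put
$$B'=(1+6\eta)B,\qquad J=\left\lceil \frac{4\log(1/\eta)}{\log(1+\eta)}\right\rceil,\qquad \alpha=\frac{4(2J+3)}{\eta}.$$

**The statistic:** For integers $k\ge0$ and $0\le j\le J$, define $x_{k,j}>0$ by $f(x_{k,j})=\eta^2B2^k(1+\eta)^j$. Let $\Pi_k$ be the partition of $I$ into the *central cell* $[-x_{k,0},x_{k,0}]$, the *intermediate cells* $\pm(x_{k,j-1},x_{k,j}]$ and the *outer cells* $\pm(x_{k,J},\infty)$. If $B=\infty$, let $\Pi_k=\{I\}$.

Let $\mathcal H_n$ consist of the bounded functions that, for some $k$ with $2^k\le n$, are nonincreasing on every cell of $\Pi_k$ or nondecreasing on every cell of $\Pi_k$. Set
$$\Delta_{n,M}(P,\nu)=\sup\{Ph-\nu(e^h-1):\ h\in\mathcal H_n,\ h\le M\}.$$
This is nonnegative and nondecreasing in $n$ and $M$.

The algorithm proceeds in rounds $t=1,2,\dots$ and keeps cumulative weights, starting from $W_a(1)=1$. Round $t$ begins by sampling each arm $a$ until it has $N_a=\lceil W_a(t)\rceil$ observations, with empirical law $\hat\mu_a$. Define
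$$g_t=2(\alpha+4)\log(K(t+1)),\qquad \beta_t=(1+\eta)\ell+2g_t,\qquad b_t(M)=4Mg_t/\eta,$$
$$Z_a(\nu)=N_a\Delta_{N_a,\ell}(\hat\mu_a,\nu),\qquad U_a(\nu)=\Delta_{N_a,m}(\hat\mu_a,\nu)+b_t(m)/N_a .$$

**Sampling rule:** The half-lines
$$O_a(x)=\{y\in[-\infty,\infty]:\ y\ge\rho(\nu)\text{ for some }\nu\in\mathcal L_B\text{ with }Z_a(\nu)\le x\}$$
are nested. *Ranking at level $x$* means ordering the arms by these sets, largest first. Let $i_t$ be the first arm at level $g_t$, and let $p_t,q_t$ be the first two arms at level $\beta_t$. Let $\hat w(t)$ maximize
$$\min_{j\ne i_t}\ \inf_{(\nu,\nu')\in\mathrm{Alt}_B}\{w_{i_t}U_{i_t}(\nu)+w_jU_j(\nu')\}\tag{3}$$
over $w\in\Sigma_K$. With $e_a$ the unit vectors, set
$$w(t)=(1-3\eta)\hat w(t)+\eta(e_{i_t}+e_{p_t}+e_{q_t}),\qquad W(t+1)=W(t)+w(t).$$
The first term follows the optimistic tracking of Degenne, Koolen and Ménard [8]. The others follow LUCB [14].

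**Stopping rule:** Stop in round $t$ if some arm $i$ satisfies $Z_i(\nu)+Z_j(\nu')>\beta_t$ for all $j\neq i$ and all $(\nu,\nu')\in\mathrm{Alt}_B$.

**Recommendation rule:** Output such an arm $i$.

### 4.1 Theoretical guarantees

Below, $C$ is an absolute constant and $C_\eta$ depends only on $\eta$.

**Theorem 4.1.** *For every monotone risk measure, the algorithm is $\delta$-correct on $\mathcal L_B$. Write $v_M=V_M^{B'}(\mu)$ and $T_M=\ell/v_M$.*

*(a) For every $M\in[1,\ell]$,*
$$\mathbb E_\mu\tau\le C_\eta\,\frac{\ell+M\log(2+T_M)}{v_M}.$$
*In particular, $\mathbb E_\mu\tau\le C_\eta T_\ell\log(2+T_\ell)$.*

*(b) Moreover,*
$$\mathbb E_\mu\tau\le\frac{(1+C\eta)\,\ell+C_\eta\, m\log^2(2+T_m)}{v_m}.$$

By Theorem 3.1, every algorithm that is $\delta$-correct on $\mathcal L_{B'}$ needs $T_\ell/4$ samples. Taking $\eta=1/6$ makes the constant in (a) absolute. When $B=\infty$, we have $B'=B$ and $T_\ell=T$.

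Let $V_\infty^B=\sup_MV_M^B(\mu)$ and $V_\infty^{B+}=\lim_{\gamma\downarrow0}V_\infty^{(1+\gamma)B}$.

**Corollary 4.2.** *Every $\delta$-correct family of algorithms has $\liminf_{\delta\to0}\mathbb E_\mu\tau/\ell\ge1/V_\infty^B$. With $m=\sqrt\ell$ and $\eta\to0$ slowly enough, our algorithm has $\limsup_{\delta\to0}\mathbb E_\mu\tau/\ell\le1/V_\infty^{B+}$.*

*The two constants agree when $B=\infty$, and, for given $\rho$ and $\mu$, at all but countably many finite $B$. If $\mathcal L_{2B}$ is weakly compact and $\rho$ is weakly continuous on it, both equal $1/V(\mu)$.*

For $B<\infty$, the last case covers every monotone risk measure that is continuous in a Wasserstein distance of order less than $1+\epsilon$.

We now describe the three ingredients of Theorem 4.1. They are proved in Appendix B and combined in Appendix C. In their statements, $\mu\in\mathcal L_B$ is a single distribution, $\hat\mu_n$ is the empirical law of $n$ samples, and $G_n=n\Delta_{n,\infty}(\hat\mu_n,\mu)$.

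**$\delta$-correctness:** The class $\mathcal H_n$ is infinite-dimensional, so the mixture argument of [2] does not apply. After slight tempering, its cost is still logarithmic. The source of the logarithm is the concave majorant of the uniform empirical distribution function, studied by Groeneboom and Pyke [12].

**Proposition 4.3.** *For all $n\ge1$, $\ \mathbb E\exp\big(G_n/(1+\eta)\big)\le(n+1)^\alpha$.*

**Sample complexity:** The same variable $G_n$ controls the relative error of the statistic at all alternatives simultaneously. This replaces the usual continuity arguments.

**Lemma 4.4.** *Let $1\le M<\infty$, $g\ge1$ and $b=4Mg/\eta$. If $G_n\le g$, then for every $\nu$,*
$$\Delta_{n,M}(\mu,\nu)\le(1+\eta)\Delta_{n,M}(\hat\mu_n,\nu)+(b-1)/n,$$
*and the same holds with $\mu$ and $\hat\mu_n$ exchanged.*

Finally, an alternative that is hard to detect with $\mathcal H_n$ is sandwiched between two that are hard to detect with any function.

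**Lemma 4.5.** *For $\mu,\nu\in\mathcal L_B$, $n\geq 1$ and $1\le M<\infty$, there are $\kappa^-\preceq\nu\preceq\kappa^+$ in $\mathcal L_{B'}$ with*
$$\mathrm{KL}_M(\mu,\kappa^\pm)\le(1+4\eta)\Delta_{n,M}(\mu,\nu)+1/n .$$

**Remark 4.1.** Theorem 4.1 can fail with $B'=B$. Let $I=[0,\infty)$, and let $\mathcal F$ be the set of finitely supported laws with $\nu f=B$. Let $\rho=\infty$ on $\mathcal F\cup\{\nu f>B\}$, and let $\rho$ be the median elsewhere. This is monotone. If the arms have positive densities and $\mu_1f=B$, then $V_1^B(\mu)>0$. However, slightly reweighting a large empirical measure of $\mu_1$ puts it in $\mathcal F$. Hence each $\mu_1^{\otimes n}$ is a total variation limit of mixtures of laws $\nu^{\otimes n}$ with $\nu\in\mathcal F$. So no $\delta$-correct algorithm recommends arm 1 with probability above $\delta$.

**Computational complexity:** The following is proved in Appendix D.

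**Proposition 4.6.** *Let $I$ be compact and $B=\infty$. The statistic can be rounded so that Theorem 4.1 still holds, with different constants, and round $t$ requires only $\mathrm{poly}(K)(t\ell)^{C_\eta}$ arithmetic operations and evaluations of $\rho$ at finitely supported laws, together with one linear program of that size.*

**Conclusion:** Monotonicity alone determines the sample complexity of risk-averse BAI up to a logarithm, and that logarithm cannot be removed. We have not obtained a polynomial-time implementation under a moment bound, where the placement of unobserved tail mass must also be optimized.

## References

[1] J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.*, 2011.

[2] S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. arXiv:2008.07606.

[3] E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 1954.

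[4] P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. *Math. Finance*, 1999.

[5] R. Barlow, D. Bartholomew, J. Bremner and H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[6] L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 1987.

[7] J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.

[8] R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

[9] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

[10] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[11] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

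[12] P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.*, 1983.

[13] S. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 2022.

[14] S. Kalyanakrishnan, A. Tewari, P. Auer and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[15] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[16] H. Liang and Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. *ICML*, 2023.

[17] A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280.

[18] I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inf. Theory*, 2016.

[19] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

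## A Details of proofs in Section 3

### A.1 Proof of Theorem 3.1

We truncate the change-of-measure argument of [15]. Assume $\mathbb E_\mu\tau<\infty$. Fix $j\ne1$ and $(\nu_1,\nu_j)\in\mathrm{Alt}_B$, and put $\nu_a=\mu_a$ for the other arms. Let $r_a\in[0,\infty]$ be the ratio of the densities of $\mu_a$ and $\nu_a$, and let $h_a=\min\{\log r_a,\ell\}$. This function is $\mu_a$-integrable, since $\mu_ae^{-h_a}\le2$. Also $\nu_ae^{h_a}\le1$, so truncating $h_a$ from below gives $\mu_ah_a\le\mathrm{KL}_\ell(\mu_a,\nu_a)$.

Let $\Lambda_n$ and $S_n$ be the sums of $\log r_a$ and $h_a$, respectively, over the first $n$ observations. Under $\mu$, the process $e^{-\Lambda_n}$ is a nonnegative supermartingale. By Ville's inequality, $Y=-\inf_{n\ge0}\Lambda_n$ satisfies $\mathbb E_\mu Y\le1$.

Let $E$ be the event that arm 1 is recommended. Then $\mathbb P_\mu(E)\ge1-\delta$, and
$$\mathbb E_\mu[(\ell-\Lambda_\tau)_+1_E]\le e^\ell\,\mathbb E_\mu[e^{-\Lambda_\tau}1_E]\le e^\ell\,\mathbb P_\nu(E)\le1.$$
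Let $\tau'$ be the minimum of $\tau$ and the first time an observation has $\log r_a>\ell$. If such an observation occurs by time $\tau$, then $S_{\tau'}\ge\ell-Y$. Otherwise $S_{\tau'}=\Lambda_\tau$. In both cases $S_{\tau'}\ge1_E\min\{\ell,\Lambda_\tau\}-Y$. If $n_a$ is the expected number of samples from arm $a$, Wald's identity gives
$$(1-\delta)\ell-2\le\mathbb E_\mu S_{\tau'}\le n_1\mathrm{KL}_\ell(\mu_1,\nu_1)+n_j\mathrm{KL}_\ell(\mu_j,\nu_j).$$
Taking $w_a=n_a/\mathbb E_\mu\tau$ in (1) proves the first inequality. The second holds because $1-\delta-2/\ell\ge1/4$ for $\delta\le1/20$. ∎

### A.2 Proof of Theorem 3.2

**The risk measures.** Fix a smooth function $\chi$ supported in $[-1/4,1/4]$ with $\chi(u)=u$ for $|u|\le1/8$. For a sign sequence $v=(v_j)_{j>4}$, put
$$\psi_v(x)=x+\gamma\sum_{j>4}v_j2^{-j}\chi(2^jx-1),\qquad\phi_v(s)=\min\{1,2\psi_v(\sqrt s)\}.$$
The summands have disjoint supports. So a small absolute $\gamma>0$ ensures $1/2\le\psi_v'\le3/2$ and $|x\psi_v''(x)|\le1/2$. Then $\psi_v'(x)/x$ is nonincreasing. Hence $\phi_v$ is concave and nondecreasing, vanishes at $0$, and equals $1$ on $[1/4,1]$. Therefore
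$$\rho_v(\nu)=\int_0^1\phi_v(1-F_\nu(y))\,dy$$
is a spectral risk measure, and in particular coherent.

For $d=4,8,16,\dots$ we will choose a set $\mathcal V_d$ of sign vectors indexed by $j\in(d,2d]$. Let $\rho^+=\sup_v\rho_v$ and $\rho^-=\inf_v\rho_v$, over the sequences whose blocks all lie in these sets. Both are monotone, and $\rho^+$ is coherent. All limits below are as $d\to\infty$.

**The instances.** Let $\zeta=8^{-d}$ and $n=\lfloor\zeta^{-2}/800\rfloor$. For $\xi\in\{\pm1\}^d\cup\{0\}$, let $\mu_\xi$ be the law on $[0,1]$ with
$$1-F_{\mu_\xi}(y)=(2^{-j}+\zeta\xi_j)^2\quad\text{for }\tfrac{j-d-1}d\le y<\tfrac{j-d}d,\quad d<j\le2d.$$
The atom at $(j-d)/d$ has $\mu_0$-mass between $\frac34 4^{-j}$ and $4^{-j}$, and its $\mu_\xi$-mass differs by at most $4\zeta2^{-j}$. Including the atom at $0$, the chi-squared divergence of $\mu_\xi$ from $\mu_0$ is at most $25d\zeta^2$. Likewise $\mathrm{KL}(\mu_\xi,\mu_{\xi'})\le Cd\zeta^2$. Since $2^j\zeta\le1/8$,
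$$\rho_v(\mu_\xi)=\rho_0+\frac{2\zeta}d\sum_j\xi_j(1+\gamma v_j),\qquad\rho_0=\frac2d\sum_j2^{-j}.\tag{4}$$

**The code.** We use a soft-covering argument in the manner of [19]. Draw $R=\lceil e^{d/16}\rceil$ independent uniform sign vectors $\xi^1,\dots,\xi^R$. The density of $\mu_\xi^{\otimes n}$ with respect to $\mu_0^{\otimes n}$ has squared $L^2$ norm at most $e^{25nd\zeta^2}\le e^{d/32}$. So the average of these densities over the $\xi^r$ has expected squared distance at most $e^{d/32}/R\to0$ from their average over all sign vectors.

We can therefore fix the $\xi^r$ so that the two mixtures have total variation distance $o(1)$, and so that all but an $o(1)$ fraction of the $\xi^r$ satisfy $|\sum_j\xi_j|\le\gamma d/8$. Let $\mathcal V_d=\{\pm\xi^r:r\le R\}$. By Hoeffding's inequality and $Re^{-d/8}\to0$, a uniform $\xi$ satisfies both $|\sum_j\xi_j|\le\gamma d/8$ and $\max_r|\langle\xi^r,\xi\rangle|\le d/2$ with probability $1-o(1)$.

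Put $\omega=\gamma\zeta/4$. By (4), each of the following has probability $1-o(1)$:

- for a random codeword $\xi^r$, $\rho^+(\mu_{\xi^r})\ge\rho_0+7\omega$ and $\rho^-(\mu_{\xi^r})\le\rho_0-7\omega$;
- for a uniform $\xi$, $|\rho^\pm(\mu_\xi)-\rho_0|\le5\omega$.

For $\rho=\rho^\pm$, let arm 1 be $\mu_\xi$ and let arm 2 be the point mass at $z=\rho_0\pm6\omega\in(0,1)$. With probability $1-o(1)$, one of the two priors on $\xi$ gives $\rho(\mu_\xi)>z$, and the other gives $\rho(\mu_\xi)\le z-\omega$.

Under the first prior, a $\delta$-correct algorithm recommends arm 1 within $n$ samples with probability at most $\delta+o(1)$. The same then holds under the second prior, where consequently $\mathbb P(\tau\le n)\le2\delta+o(1)$. So for large $d$ there is a $\xi$ with
$$\rho(\mu_\xi)\le z-\omega\qquad\text{and}\qquad\mathbb E\tau\ge n/2 .$$

**The value of $T$.** Fix this $\xi$. An alternative $\mu_{\xi'}$ with risk above $z$ shows that $V_\ell\le Cd\zeta^2$. For the converse, every pair $(\nu,\nu')\in\mathrm{Alt}_\infty$ has $\rho(\nu')<z$ or $\rho(\nu)\ge z$.

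In the first case $\nu'([z,1])<1/4$, so the function $1_{[z,1]}$ gives $\mathrm{KL}_1(\mu_2,\nu')\ge1/2$.

In the second case, some admissible $v$ satisfies $\rho_v(\nu)-\rho_v(\mu_\xi)\ge\omega/2$. For $\rho^-$ we take a minimizer of $\rho_v(\mu_\xi)$, which does not depend on $\nu$. Let $q(x)=\int_0^x\phi_v'(1-F_{\mu_\xi}(y))\,dy$. Concavity of $\phi_v$ gives $\nu q-\mu_\xi q\ge\omega/2$. Also $0\le q((j-d)/d)\le C2^j/d$. Hence $q\le C4^d/d$ and $\mu_\xi q^2\le\sigma^2:=C/d$. Put
$$h=\log\big(1+\lambda(\mu_\xi q+\omega/2-q)\big),\qquad\lambda=\omega/(8\sigma^2).$$
For large $d$ we have $|e^h-1|\le1/2$. Moreover $\nu e^h\le1$, and $\log(1+x)\ge x-x^2$ gives
$$\mu_\xi h\ge\lambda\omega/2-2\lambda^2\sigma^2=\omega^2/(32\sigma^2)\ge cd\zeta^2.$$
Equal weights in (1) now give $V_\ell\ge V_1\ge cd\zeta^2$. Thus $T\asymp n/d$ and $\log T\asymp d$, which proves (a).

For (b), sample arm 2 a total of $\lceil\ell\rceil$ times. If all observations are at least $z$, sample arm 1 until $\sum_i h(X_i)\ge\ell$, and then recommend it. Otherwise never stop. On an instance $(\nu,\nu')\in\mathrm{Alt}_\infty$, this procedure stops with probability at most $4^{-\ell}\le\delta$ in the first case above. In the second case it stops with probability at most $\delta$, by Ville's inequality. On our instance, Wald's identity bounds its cost by $\lceil\ell\rceil+(\ell+1)/\mu_\xi h\le CT$. ∎

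## B Properties of the statistic

### B.1 Proof of Proposition 4.3

Let $\theta=1/(1+\eta)$. We use the following classical fact [3, 1]. Consider the greatest convex minorant of a $q$-step random walk with i.i.d. continuous steps. The unordered collection of lengths and increments of its faces has the same law as the collection of lengths and sums of steps over the cycles of an independent uniform permutation of $\{1,\dots,q\}$.

**One cell.** For $q\ge1$ i.i.d. samples from any law $P$ on an interval, let
$$\Lambda=\sup_h\Big\{\sum_{i\le q}h(X_i)-q\log Pe^h\Big\},$$
over bounded nonincreasing $h$. We claim that
$$\mathbb Ee^{\theta\Lambda}\le(q+1)^{3/\eta}.\tag{5}$$
The nondecreasing case is symmetric.

Composing $h$ with the quantile function, we may assume that $P$ is uniform on $(0,1)$. Write the order statistics as $X_{(i)}=X_{(q)}\Gamma_i/\Gamma_q$. Here $\Gamma_i=E_1+\dots+E_i$, and the $E_i$ are standard exponentials independent of $X_{(q)}$. With $h_i=h(X_{(i)})$, monotonicity gives $Pe^h\ge X_{(q)}\sum_ie^{h_i}E_i/\Gamma_q$. Add a constant to $h$ so that $\sum_ie^{h_i}E_i=\Gamma_q$. This shows that
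$$\Lambda\le-q\log X_{(q)}+S,\qquad S=\sup_{h_1\ge\dots\ge h_q}\sum_i\big[h_i-E_i(e^{h_i}-1)\big].$$

Consider a face of the convex minorant of $(\Gamma_i)$, with length $r$ and slope $\bar E$. Along it, the partial sums of $E_i-\bar E$ are nonnegative and end at zero. Summation by parts gives $\sum E_ie^{h_i}\ge\bar E\sum e^{h_i}$. Maximizing over each $h_i$ separately, the face contributes at most $r(\bar E-1-\log\bar E)$ to $S$.

For the mean $\bar E$ of $r$ independent exponentials, Chernoff's bound shows that this quantity exceeds $x$ with probability at most $2e^{-x}$. Its exponential moment of order $\theta$ is therefore at most $1+2\theta/(1-\theta)=1+2/\eta$. By the quoted fact,
$$\mathbb Ee^{\theta S}\le\mathbb E(1+2/\eta)^{\#\text{cycles}}=\prod_{i=1}^q\Big(1+\frac2{\eta i}\Big)\le(q+1)^{2/\eta}.$$
Finally, $-q\log X_{(q)}$ is an independent standard exponential. It contributes the factor $1+1/\eta\le(q+1)^{1/\eta}$, which proves (5).

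**All cells.** Fix $k$ and a direction of monotonicity. Let $p$ and $\hat p$ be the true and empirical cell probabilities. Optimizing an additive constant on each cell bounds the corresponding supremum in $G_n$ by
$$n\mathrm{KL}(\hat p,p)+\sum_c\Lambda_c,$$
where $\Lambda_c$ is the statistic above for the conditional law on cell $c$, and is zero for an empty cell.

Given the counts, the $\Lambda_c$ are independent. Each value of $\hat p$ has probability at most $e^{-n\mathrm{KL}(\hat p,p)}$, and there are at most $(n+1)^{2J+2}$ values. There are at most $(n+1)^2$ choices of $k$ and direction. Hence
$$\mathbb Ee^{\theta G_n}\le(n+1)^{2+(2J+2)+3(2J+3)/\eta}\le(n+1)^\alpha.\qquad∎$$

### B.2 Proof of Lemma 4.4

Let $\lambda=\eta/((1+\eta)(1+M))$ and $\Phi(y)=(1+\eta)\log\frac{\eta+e^y}{1+\eta}$. We first show that
$$\Phi(y)\ge\max\Big\{\frac{e^{\lambda y}-1}\lambda,\ -\frac{\log(1-\lambda y)}\lambda\Big\}\quad\text{for }y\le M.\tag{6}$$
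All three functions vanish at $0$. The derivatives of the last two satisfy $e^{\lambda y}\le1/(1-\lambda y)$, and $1/\Phi'(y)=(1+\eta e^{-y})/(1+\eta)$. For $0\le y\le M$, the bound $1-e^{-y}\ge y/(1+M)$ gives $\Phi'(y)\ge1/(1-\lambda y)$. For $y\le0$, Jensen's inequality gives $\Phi'(y)\le e^{\eta y/(1+\eta)}\le e^{\lambda y}$. Integrating proves (6).

Let $h\in\mathcal H_n$ with $h\le M$. Both $\lambda h$ and $\log(1-\lambda h)$ belong to $\mathcal H_n$. Inserting them in the definition of $G_n$ and using (6),
$$\hat\mu_nh\le\mu\Phi(h)+\frac g{n\lambda},\qquad\mu h\le\hat\mu_n\Phi(h)+\frac g{n\lambda}.$$
The function $h'=\Phi(h)/(1+\eta)$ also lies in $\mathcal H_n$, is at most $M$, and satisfies $e^h-1=(1+\eta)(e^{h'}-1)$. So for any $P$,
$$P\Phi(h)-\nu(e^h-1)\le(1+\eta)\Delta_{n,M}(P,\nu).$$
Since $g/\lambda\le b-1$, both claims follow. ∎

### B.3 Proof of Lemma 4.5

We first need a form of the classical link between stochastic order and isotonic regression [5]. A *lower set* is an initial segment of the interval under consideration.

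**Lemma B.1.** *Let $P,Q$ be finite measures on an interval. There is a measure $\kappa$ on that interval, with the same mass as $Q$, such that $\kappa(A)\le Q(A)$ for every lower set $A$ and*
$$\mathrm{KL}_M(P,\kappa)\le\sup\{Ph-Q(e^h-1):\ h\text{ bounded and nonincreasing},\ h\le M\}.$$

*Proof.* Let $s$ be the $L^2(P+Q)$ projection of $dP/d(P+Q)$ onto the closed convex set of nonincreasing functions with values in $[-1,2]$. Clipping shows that we may take $0\le s\le1$. Perturbing $s$ gives
$$P((1-s)u)\le Q(su)\tag{7}$$
for every bounded nonincreasing $u$. For Lipschitz $\varphi$, both $s+t\varphi(s)$ and $s-t\varphi(s)$ are feasible when $t$ is small. So equality holds for $u=\varphi(s)$. Hence the measures $(1-s)P$ and $sQ$ have the same image under $s$.

Define $\kappa=\frac{1-s}sP$ on $\{s>0\}$ and $\kappa=Q$ on $\{s=0\}$. Then $\kappa$ and $Q$ have the same image under $s$, and $dP=s\,d(P+\kappa)$.

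A nonempty lower set $A$ is the union of $\{s>c\}$ and $A\cap\{s=c\}$, where $c=\inf_As$. The first set has the same mass under $\kappa$ and $Q$. Subtracting the equality for this set from (7) with $u=1_A$ gives $\kappa(A\cap\{s=c\})\le Q(A\cap\{s=c\})$ when $c>0$. For $c=0$ this holds by definition. So $\kappa(A)\le Q(A)$.

Finally, among functions with values in $[-r,M]$, the expression $Ph-\kappa(e^h-1)$ is maximized by $\log\frac s{1-s}$ clipped to that range. This maximizer is nonincreasing. It is also a function of $s$, so $\kappa$ may be replaced by $Q$ in its value. Let $r\to\infty$. ∎

We now construct $\kappa^+$; reflection gives $\kappa^-$. If $B=\infty$, Lemma B.1 suffices, so assume $B<\infty$.

**Choice of scale.** Put $d=\Delta_{n,M}(\mu,\nu)$. Let $k\ge0$ be the largest integer with $2^k\le n$ and $d\le2^{-k}$, or $k=0$ if $d>1$. Then $\sigma:=2^{-k}\le2d+2/n$.

Let $D$ be the right outer cell of $\Pi_k$. On every other cell, apply Lemma B.1 to the restrictions of $\mu$ and $\nu$, and let $\kappa_0$ be the sum of the resulting measures. Then
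$$\mathrm{KL}_M(\mu|_{D^c},\kappa_0)\le d.\tag{8}$$

**The moment of $\kappa_0$.** On an intermediate cell, $f$ varies by a factor of at most $1+\eta$. On the left outer cell $f$ is nonincreasing, so its integral does not increase. The same holds for $f1_{\{x\le0\}}$ on the central cell.

It remains to treat the function $u$ that equals $f$ on the positive part of the central cell and vanishes elsewhere. It satisfies $0\le u\le\eta^2B/\sigma$. If $k=0$, then $\kappa_0u\le\eta^2B$. Otherwise $d\le\sigma$. Put $\lambda=\sigma/(\eta B)$, so that $\lambda u\le\eta$. Test the definition of $d$ with $\lambda u\in\mathcal H_n$, and test (8) with $\log(1-\lambda u)$. This gives
$$\mu u-\nu u\le d/\lambda+\lambda\,\nu u^2\le2\eta B,\qquad\kappa_0u-\mu u\le d/\lambda+\lambda\,\mu u^2\le2\eta B.$$
In all cases, $\kappa_0f\le(1+\eta)\nu(f1_{D^c})+4\eta B$.

**The right outer cell.** By Markov's inequality and the choice of $J$, both $\mu(D)$ and $\nu(D)$ are at most $\eta^2\sigma$. Put $z=\eta\mu(D)/\nu(D^c)\le2\eta^3\sigma$ and
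$$\kappa^+=(1-z)\kappa_0+\nu|_D+\eta\mu|_D .$$
This probability measure arises from $\nu$ by moving mass to the right, so $\nu\preceq\kappa^+$. Also $\kappa^+f\le(1+6\eta)B$.

The substitution $h\mapsto h+\log(1-z)$ shows that scaling $\kappa_0$ by $1-z$ raises the left side of (8) by at most $-\log(1-z)\le\eta\sigma$. The cell $D$ contributes at most $\mu(D)\log(1/\eta)+\nu(D)\le\eta\sigma$. Hence
$$\mathrm{KL}_M(\mu,\kappa^+)\le d+2\eta\sigma\le(1+4\eta)d+1/n.\qquad∎$$

## C Theoretical guarantees for the algorithm: Proof of Theorem 4.1

Let $G_{a,n}$ be the statistic $G_n$ for the first $n$ samples of arm $a$. In round $t$ we have $N_a\le t$ and $Z_a(\mu_a)\le G_{a,N_a}$.

### C.1 $\delta$-correctness

If arm $i$ is wrongly recommended in round $t$, then $(\mu_i,\mu_j)\in\mathrm{Alt}_B$ for some $j\ne i$. So $G_{i,n}+G_{j,n'}>\beta_t$ for some $n,n'\le t$. For fixed $i,j,n,n',t$, independence and Proposition 4.3 bound the probability of this event by
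$$(t+1)^{2\alpha}e^{-\beta_t/(1+\eta)}\le\delta(t+1)^{2\alpha}e^{-g_t}\le\delta K^{-2}(t+1)^{-8}.$$
A union bound completes the proof.

### C.2 Sample complexity

Call round $t$ *bad* if $G_{a,n}>g_t$ for some arm $a$ and some $n\le t$. By Proposition 4.3, this has probability at most $(t+1)^{-3}$. So the last bad round $t_0$, taken to be zero if there is none, satisfies $\mathbb Et_0\le1$.

In any round $s>t_0$, Lemmas 4.4 and 4.5 provide, for every arm $a$ and every $\nu\in\mathcal L_B$, laws $\kappa^-\preceq\nu\preceq\kappa^+$ in $\mathcal L_{B'}$ with
$$\mathrm{KL}_M(\mu_a,\kappa^\pm)\le(1+6\eta)\big(\Delta_{N_a,M}(\hat\mu_a,\nu)+b_s(M)/N_a\big).\tag{9}$$
Given $(\nu,\nu')\in\mathrm{Alt}_B$, we replace $\nu$ by its $\kappa^+$ and $\nu'$ by its $\kappa^-$. By monotonicity of $\rho$, the new pair lies in $\mathrm{Alt}_{B'}$. We call this *lifting* the pair.

We also use a counting fact. There are at most $y/\eta$ rounds in which both $N_a\le y$ and $w_a\ge\eta$, because $N_a\ge1+\eta(r-1)\ge\eta r$ in the $r$-th such round.

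We may assume that the relevant $v_M$ is positive. Fix a round $t>t_0$ at the end of which the algorithm has not stopped.

**Towards (a).** Let $w^*$ attain $v_M$, and put $r=2(\beta_t+b_t(M))$. Consider a round $s\in(t_0,t]$. Since arm 1 fails the stopping test, there are $j\ne1$ and $(\nu,\nu')\in\mathrm{Alt}_B$ with $Z_1(\nu)\le\beta_s$ and $Z_j(\nu')\le\beta_s$.

Suppose that $\{p_s,q_s\}=\{1,a\}$. Then $\rho(\nu)\in O_j(\beta_s)\subseteq O_a(\beta_s)$. So some $\nu''$ has $Z_a(\nu'')\le\beta_s$ and $(\nu,\nu'')\in\mathrm{Alt}_B$. Lifting this pair and using $M\le\ell$ gives
$$v_M\le r\,(w_1^*/N_1+w_a^*/N_a).$$

Suppose instead that $1\notin\{p_s,q_s\}$, and put $a=p_s$. Since $Z_1(\mu_1)\le g_s$, we have $\rho(\mu_1)\in O_1(\beta_s)\subseteq O_a(\beta_s)$. This gives a pair $(\mu_1,\nu'')\in\mathrm{Alt}_B$ with $Z_a(\nu'')\le\beta_s$. Lifting only $\nu''$ yields $v_M\le rw_a^*/N_a$.

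In either case, some arm $a\in\{p_s,q_s\}$ has $N_a\le2rw_a^*/v_M$. Summing the counting fact over the arms,
$$t-t_0\le\frac{2r}{\eta v_M}\le C_\eta\frac{\ell+M\log(K(t+1))}{v_M}.\tag{10}$$

**Towards (b).** Now let $w^*$ attain $v_m$, and put $b=b_t(m)\ge g_t$. If $s\in(t_0,t]$ and $i_s=a\ne1$, then $\rho(\mu_1)\in O_1(g_s)\subseteq O_a(g_s)$. The preceding argument gives $N_a\le4bw_a^*/v_m$. So there are at most $4b/(\eta v_m)$ such rounds.

Let $S$ be the set of the remaining rounds in $(t_0,t]$. For $s\in S$, lifting shows that (3) is at least $v_m/(1+6\eta)$ at $w^*$, and hence also at $\hat w(s)$.

Since the algorithm does not stop in round $t$, there are $j\ne1$ and $(\nu_1,\nu_j)\in\mathrm{Alt}_B$ with $Z_{1,t}(\nu_1)+Z_{j,t}(\nu_j)\le\beta_t$. Here the second subscript denotes the round. Evaluating (3) at this fixed pair in each round of $S$,
$$|S|\,\frac{1-3\eta}{1+6\eta}\,v_m\le\sum_{a\in\{1,j\}}\sum_{s\in S}w_a(s)\,U_{a,s}(\nu_a).\tag{11}$$
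Apply Lemma 4.4 in round $s$, then monotonicity of $\Delta_{n,m}$ in $n$, and then Lemma 4.4 in round $t$. This gives
$$U_{a,s}(\nu_a)\le(1+\eta)\Delta_{N_a(t),m}(\mu_a,\nu_a)+\frac{2b}{N_a(s)}\le\frac{(1+\eta)^2Z_{a,t}(\nu_a)+2b}{N_a(t)}+\frac{2b}{N_a(s)}.$$
We have $\sum_{s\le t}w_a(s)\le N_a(t)$. Since $x\le2\log(1+x)$ on $[0,1]$, we also have
$$\sum_{s\le t}w_a(s)/N_a(s)\le2\log W_a(t+1)\le2\log(t+1).$$
So the right side of (11) is at most $(1+\eta)^2\beta_t+4b+8b\log(t+1)$. Adding the rounds outside $S$,
$$t-t_0\le\frac{(1+C\eta)\ell+C_\eta m\log^2(K(t+1))}{v_m}.\tag{12}$$

**Solving for $t$.** Let $F(t)$ be the right side of (10), or of (12) with $M=m$. Every round in which the algorithm continues satisfies $t\le t_0/\eta$ or $t\le F(t)/(1-\eta)$.

By (2), $K\le4M/v_M\le4T_M$. The second possibility therefore implies $t\le C_\eta T_M\log^2(4T_M(t+1))$, and hence $t\le C_\eta(2+T_M)^3$. So $\log(K(t+1))\le C_\eta\log(2+T_M)$, which we substitute back into $F$.

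If $t$ is the last round in which the algorithm continues, then $\tau\le t+2K$. By (2), $2K+\mathbb Et_0/\eta\le C_\eta M/v_M$. Taking expectations proves (a) and (b). ∎

### C.3 Proof of Corollary 4.2

The lower bound follows from Theorem 3.1 and $V_\ell^B\le V_\infty^B$. For the upper bound, let $\eta\to0$ so slowly that eventually $C_\eta\le\ell^{1/4}$. For fixed $M$ and $\gamma\in(0,1]$, we eventually have $v_m\ge V_M^{(1+\gamma)B}$. Theorem 4.1(b) then gives $\limsup\mathbb E_\mu\tau/\ell\le1/V_M^{(1+\gamma)B}$. Let $M\to\infty$ and $\gamma\downarrow0$. The function $B\mapsto V_\infty^B$ is monotone, so it has at most countably many discontinuities.

Always $V_\infty^{B+}\le V_\infty^B\le V(\mu)$. In the compact, continuous case, fix $w\in\Sigma_K$ and put $B_n=(1+1/n)B$. Choose $j_n$ and a pair in $\mathrm{Alt}_{B_n}$ whose cost in (1), with weights $w$ and cap $n$, is at most $V_n^{B_n}+1/n$. Along a subsequence, $j_n$ is constant and the pairs converge weakly to a pair in $\mathrm{Alt}_B$.

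The divergence $\mathrm{KL}(P,Q)$ is the supremum of $Ph-Q(e^h-1)$ over bounded continuous $h$. So the limiting pair has weighted KL cost at most $V_\infty^{B+}$. As $w$ was arbitrary, $V(\mu)\le V_\infty^{B+}$. ∎

## D Computing the statistic: Proof of Proposition 4.6

We combine a one-sided version of the integral representation of divergences in [18] with a geometric grid in the style of [6].

**Integral representation.** Let $P$ be the empirical law of $n$ samples, and let $M\le\ell$. With $A$ ranging over lower sets, put
$$E_\nu(u)=\sup_A\{P(A)-e^u\nu(A)\}-(1-e^u)_+ .$$
For $u<0$, this equals $\sup_A\{e^u\nu(A^c)-P(A^c)\}$. So $0\le E_\nu(u)\le\min\{1,e^u\}$, and $E_\nu$ is nonincreasing in $|u|$ on each side of zero. For bounded $h\le M$,
$$Ph-\nu(e^h-1)=\int_{-\infty}^M\big[P(h>u)-e^u\nu(h>u)-(1-e^u)_+\big]\,du.$$
The supremum over nonincreasing $h$ is therefore at most $\Delta^\downarrow(\nu):=\int_{-\infty}^ME_\nu(u)\,du$.

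Equality holds. Indeed, take $s$ and $\kappa$ from Lemma B.1 with $Q=\nu$. Then $P(A)-e^u\nu(A)\le P(A)-e^u\kappa(A)$. The right side is largest at $A=\{s/(1-s)>e^u\}$, and $\kappa(A)=\nu(A)$ for this set. So clipped versions of $\log\frac s{1-s}$ attain $\Delta^\downarrow(\nu)$ in the limit.

**Rounding.** The regions $|u|\le1/n$ and $u\le-\log n$ contribute at most $3/n$ to the integral. Cut the rest at the points $\pm(1+\eta)^i/n$, $i\ge0$, into at most $D=O(\eta^{-1}\log(n\ell))$ intervals. Let $S$ be the upper Riemann sum. On each side of zero, the first interval has length at most $\eta/n$, and each later interval is at most $1+\eta$ times as long as its predecessor. Therefore
$$\Delta^\downarrow(\nu)-3/n\le S\le(1+\eta)\Delta^\downarrow(\nu)+1/n .$$

Let $z$ be the smallest of the numbers $2^i/n$, $i\ge0$, that is at least $S$. Round every term of $S$ up to a multiple of $\eta z/D$. The result is described by $z$ and by $D$ nonnegative integers with sum at most $D(1+1/\eta)$. So the number of possible vectors is at most
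$$O(\log(n\ell))\cdot\big(e(2+1/\eta)\big)^D\le(n\ell)^{C_\eta}.$$
Give each vector the *price* $3/n$ plus its sum. If the vector bounds the terms of $S$ for some $\nu$, then its price is at least $\Delta^\downarrow(\nu)$. Every $\nu$ has such a vector with price at most $(1+4\eta)\Delta^\downarrow(\nu)+5/n$.

**Bands.** Bounding $E_\nu$ at finitely many points amounts to an explicit step-function lower bound on $F_\nu$. The same construction for nondecreasing $h$ gives an upper bound on $F_\nu$. A pair of vectors thus defines a band of distributions, to which we assign the larger of the two prices. Each nonempty band has a $\preceq$-smallest and a $\preceq$-largest member, both supported on the sample and the endpoints of $I$.

Let $\pi(\nu)$ be the lowest price of a band containing $\nu$, and put $\tilde\Delta(\nu)=(\pi(\nu)-5/n)_+/(1+4\eta)$. Then
$$\tilde\Delta(\nu)\le\Delta_{n,M}(P,\nu)\le(1+4\eta)\tilde\Delta(\nu)+5/n.\tag{13}$$

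Run the algorithm with $\tilde\Delta$ in place of $\Delta$. By monotonicity, the rankings and the stopping rule are determined by the prices and by the values of $\rho$ at the two extreme members of each band. Maximizing (3) becomes a linear program with one constraint for each relevant pair of bands.

The left inequality in (13) preserves Appendix C.1, the bound $Z_1(\mu_1)\le g_s$, and the first upper bound on $U_{a,s}$. Every other use of the statistic in Appendix C.2 goes through the right inequality. Since $5\le4\eta b_s(M)$, each such use loses at most a factor $1+4\eta$. This changes only $C$ and $C_\eta$. ∎
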